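# Revisiting Tensor Train Truncation: Optimal Error Bound and Order-Free Algorithm for Rank-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization under a tensor train rank constraint. Its basic case is to approximate a tensor of order $q$ nearly as well as the best train of rank $r$. The known relative error guarantees deteriorate with the order: TT-SVD loses a factor $q-1$ in squared error, and the best known $(1+\varepsilon)$-approximation uses rank $\tilde O(qr/\varepsilon)$. In this paper, we remove the order from both bounds. We give a deterministic algorithm, as fast as TT-SVD, whose output has rank $m$ and approximation ratio $(m+1)/(m+1-r)$. The same ratio holds for every tree format. We prove that this trade-off is optimal, including its constant: unless P = NP, no polynomial-time algorithm rounds a given train to rank $\lambda r$ with a constant ratio below $\lambda/(\lambda-1)$. We also show that rank $O(\kappa r/\varepsilon)$ suffices for every objective with condition number $\kappa$. For fixed $r$, we give a polynomial-time approximation scheme that does not increase the rank.

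## 1 Introduction

Many learning models are described by tensors with far too many entries to store. The tensor train format (Oseledets 2011), also called the matrix product state, represents such a tensor with a number of parameters linear in its order. It is used to compress neural networks (Novikov et al. 2015) and to train predictors on product features (Stoudenmire and Schwab 2016). Sums and gradient steps increase the rank of a train, so these methods must reduce the rank repeatedly. The order is often the number of input variables, which makes it important to have guarantees that do not depend on it.

This paper considers the following problem. Given a convex function $f$ on tensors of order $q$, we look for a train of rank $m$ whose value is close to that of the best train of rank $r\le m$. The basic case is *truncation*, where $f(X)=\frac12\|X-Y\|^2$ for a given tensor $Y$. Exact truncation is NP-hard even for $q=3$ and $r=1$ (Hillar and Lim 2013). The question is which trade-offs between rank and error are possible in polynomial time.

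For matrices, the singular value decomposition (SVD) solves truncation exactly. For an objective with condition number $\kappa$, iterative hard thresholding matches the best rank-$r$ matrix using rank $O(\kappa^2r)$ (Jain, Tewari, and Kar 2014). The dependence on $\kappa$ becomes linear with other thresholding rules (Liu and Barber 2020) or with adaptive regularization (Axiotis and Sviridenko 2022). Lin, Mirrokni, and Woodruff (2026) gave a conditional lower bound that nearly matches this dependence for sparse vectors.

For tensors, the standard methods truncate one unfolding at a time. Their approximation ratios in squared error are $q-1$ for trains (Oseledets 2011), $q$ for the Tucker format (De Lathauwer, De Moor, and Vandewalle 2000), and $2q-3$ for the hierarchical format (Grasedyck 2010). Mahankali, Woodruff, and Zhang (2024) obtained ratio $1+\varepsilon$ with a randomized algorithm that is fast on sparse inputs, but its output has rank $\tilde O(qr/\varepsilon)$.

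This loss carries over to optimization. The analysis of tensor hard thresholding by Rauhut, Schneider, and Stojanac (2017) assumes that each truncation is more accurate than the worst-case bound. Soft thresholding avoids that assumption, but its rank bounds need decaying singular values and grow with $q$ (Bachmayr and Schneider 2017; Bachmayr and Dahmen 2019). To our knowledge, it was open whether a polynomial-time algorithm can keep both the rank and the ratio independent of $q$.

In this paper, we answer this question and determine the optimal trade-off for truncation. We propose shrinking SVD (SSVD), which applies the shrinkage rule of frequent directions (Liberty 2013) to successive unfoldings. Its ratio is $(m+1)/(m+1-r)$ for every order and every tree format. Thus rank $r$ gives ratio $r+1$, rank $2r$ gives ratio $2$, and rank $(1+1/\varepsilon)r$ gives ratio $1+\varepsilon$. For inputs given as trains, we prove that replacing $1+1/\varepsilon$ by any smaller constant is NP-hard.

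We further combine SSVD with gradient descent, and obtain ratio $1+\varepsilon$ with rank $O(\kappa r/\varepsilon)$ for general objectives. For fixed $r$ and $\varepsilon$, we also obtain truncation with ratio $1+\varepsilon$ and rank $r$ in polynomial time.

Related guarantees with additive error appear in quantum learning. Bakshi et al. (2025) approximate the closest product state, which is the case $r=1$. We also recall a preprint of Cedillo Vayson de Pradenne and Cotler (2026) on proper learning of trains. It uses a compression that preserves overlaps with low-rank trains up to an additive error independent of $q$. We cite it from memory and have not compared the proofs. An additive error proportional to $\|Y\|^2$ does not give an approximation ratio, because the optimal error can be arbitrarily smaller.

Section 2 fixes notation and reviews the standard algorithms. Section 3 presents SSVD and its error bound, and Section 4 proves the matching lower bound. Section 5 treats general objectives, Section 6 gives the approximation scheme, and Section 7 concludes. Four lemmas are proved in the appendix.

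## 2 Notations and Preliminaries

We begin with notation, and then recall TT-SVD and frequent directions.

### 2.1 Notations

Tensors belong to $(\mathbb R^n)^{\otimes q}$, with the Frobenius inner product and norm $\|\cdot\|$. Smaller modes are padded with zeros. For a matrix, $\sigma_1\ge\sigma_2\ge\cdots$ are its singular values, extended by zeros. Its spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$.

A *tree format* is a sequence $S_1,\dots,S_p$ of subsets of the modes such that, for $i<j$, either $S_i\subseteq S_j$ or $S_i\cap S_j=\emptyset$. The unfolding $X^{[j]}$ is the matrix whose rows are indexed by the modes in $S_j$ and whose columns are indexed by the other modes. We define
$$
\mathcal T_r=\{X:\operatorname{rank}X^{[j]}\le r\text{ for all }j\},\qquad
\mathrm{OPT}_r(Y)=\min_{U\in\mathcal T_r}\|Y-U\|^2 .
$$
The train format has $S_j=\{1,\dots,j\}$ for $j<q$. The Tucker format has $S_j=\{j\}$, and the hierarchical format lists the nodes of a dimension tree from the leaves upward. If a matrix $A$ acts on the modes in $S_j$, then $AX$ denotes the tensor with unfolding $AX^{[j]}$.

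A train of rank at most $R$ can be brought, in $O(qnR^3)$ operations, to the *right-orthogonal form*
$$
Y(i_1,\dots,i_q)=\|Y\|\,G_1(i_1)\cdots G_q(i_q),\qquad \sum_{i=1}^n G_j(i)G_j(i)^\top=I. \tag{1}
$$
Here the cores are $G_j(i)\in\mathbb R^{R_{j-1}\times R_j}$, with bond sizes $R_0=R_q=1$ and $R_j\le R$. For upper bounds we count arithmetic operations and treat the SVD as exact, as is customary. Our hard instances have rational entries.

### 2.2 TT-SVD

Algorithm 1 sweeps through a train and keeps the leading singular vectors at each bond.

> **Algorithm 1: TT-SVD**
>
> 1. **Input:** a train $Y$ in the form (1) and a rank $m$
> 2. $B_0\gets\|Y\|$
> 3. **for** $j=1,\dots,q-1$
> 4. &emsp; $M_j\gets$ the matrix whose row $(a,i)$ is row $a$ of $B_{j-1}G_j(i)$
> 5. &emsp; $C_j\gets$ the (at most) $m$ leading left singular vectors of $M_j$
> 6. &emsp; $B_j\gets C_j^\top M_j$
> 7. **end for**
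> 8. **Output:** the train with cores $C_1,\dots,C_{q-1}$ and last core $B_{q-1}G_q(\cdot)$

**Lemma 1** (Oseledets 2011). *The output $V$ of Algorithm 1 satisfies $\|Y-V\|^2\le(q-1)\,\mathrm{OPT}_m(Y)$.*

One might hope that a modest increase of the rank removes the factor $q-1$. The next lemma shows that TT-SVD needs rank $\Omega(q)$ for a constant ratio, even against rank two.

**Lemma 2.** *For every even $q$ and every $m\ge2$, there is a train $Y$ with $\mathrm{OPT}_2(Y)\le m-1$ on which Algorithm 1 has squared error at least $q/5$.*

### 2.3 Frequent Directions

Frequent directions (Liberty 2013) maintains a rank-$m$ sketch of a stream of vectors. When the rank exceeds $m$, it subtracts $\delta=\sigma_{m+1}^2$ from the squared singular values. This removes at least $(m+1)\delta$ of squared norm, while any $r$-dimensional subspace loses at most $r\delta$. Ghashami and Phillips (2014) derived relative error bounds from this count.

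We use the same rule and the same count. The new difficulty is that our steps act on different unfoldings, and the competitor has a different subspace in each of them. We handle this by passing the competitor through the same linear maps as the input.

## 3 Order-Free Analysis for Shrinking SVD

In this section we work with an arbitrary tree format. Algorithm 2 shrinks each unfolding in turn, and then applies the same maps in reverse order.

> **Algorithm 2: Shrinking SVD, $\mathrm{SSVD}_m(Y)$**
>
> 1. **Input:** a tensor $Y$ and a rank $m$
> 2. $W_0\gets Y$
> 3. **for** $j=1,\dots,p$
> 4. &emsp; compute the SVD $W_{j-1}^{[j]}=\sum_i\sigma_ia_ib_i^\top$
> 5. &emsp; $\delta_j\gets\sigma_{m+1}^2$
> 6. &emsp; $K_j\gets\sum_{i:\,\sigma_i^2>\delta_j}\sqrt{1-\delta_j/\sigma_i^2}\;a_ia_i^\top$
> 7. &emsp; $W_j\gets K_jW_{j-1}$
> 8. **end for**
> 9. **Output:** $V=K_1K_2\cdots K_pW_p$

Fix a run of the algorithm. Each $K_j$ is then a fixed symmetric operator on tensors, with $0\preceq K_j\preceq I$. We define
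$$
K=K_p\cdots K_1,\qquad L_j=(I-K_j^2)^{1/2}K_{j-1}\cdots K_1,\qquad LX=(L_1X,\dots,L_pX).
$$
The output is $V=K^\top KY$, and $LY$ records everything that was discarded. Throughout the paper, $1\le r\le m$ and
$$
\rho=\frac r{m+1}.
$$
The main theorem rests on two lemmas.

**Lemma 3.** *We have $K^\top K+L^\top L=I$ and $V\in\mathcal T_m$. If $U\in\mathcal T_r$, then $\operatorname{rank}(L_jU)^{[j]}\le r$ for all $j$.*

*Proof.* Put $\Pi_j=K_j\cdots K_1$ and $\Pi_0=I$. Then $L_j^\top L_j=\Pi_{j-1}^\top\Pi_{j-1}-\Pi_j^\top\Pi_j$. Summing over $j$ gives the identity.

For $i\le j$, the set $S_i$ lies inside $S_j$ or inside its complement. An operator on the modes in $S_i$ therefore multiplies the $j$-th unfolding on the left or on the right, and cannot increase its rank. This proves the claim about $L_jU$.

The matrix $K_j$ has rank at most $m$, so the $j$-th unfolding of $K_j\cdots K_pW_p$ has rank at most $m$. Applying $K_{j-1},\dots,K_1$ preserves this bound. Hence $V\in\mathcal T_m$. ∎

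**Lemma 4.** *Every $U\in\mathcal T_r$ satisfies $|\langle LY,LU\rangle|\le\sqrt\rho\,\|LY\|\,\|LU\|$.*

*Proof.* We have $L_jY=(I-K_j^2)^{1/2}W_{j-1}$. In terms of the SVD at step $j$,
$$
(L_jY)^{[j]}=\sum_i\min\{\sigma_i,\sqrt{\delta_j}\}\,a_ib_i^\top .
$$
The $m+1$ largest singular values of this matrix are equal, so $\|(L_jY)^{[j]}\|_2\le\|L_jY\|/\sqrt{m+1}$. Lemma 3 gives $\|(L_jU)^{[j]}\|_*\le\sqrt r\,\|L_jU\|$. By duality of the spectral and nuclear norms,
$$
|\langle L_jY,L_jU\rangle|\le\sqrt\rho\,\|L_jY\|\,\|L_jU\| .
$$
Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

Lemma 4 is the step at which the order disappears. The discarded part of $Y$ is nearly orthogonal to the discarded part of every low-rank tensor, however many steps were taken.

**Theorem 1.** *Let $V=\mathrm{SSVD}_m(Y)$. For every $U\in\mathcal T_r$ and every $\theta\in[\rho,1]$,*
$$
\Big(1-\frac\rho\theta\Big)\|Y-V\|^2+(1-\theta)\|V-U\|^2\le\|Y-U\|^2 . \tag{2}
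$$
*In particular, for all $r\le m$,*
$$
\|Y-V\|^2\le\frac{m+1}{m+1-r}\,\mathrm{OPT}_r(Y). \tag{3}
$$

*Proof.* By Lemma 3, the map $JX=(KX,LX)$ satisfies $J^\top J=I$, so $J^\top$ does not increase norms. Since $V=J^\top(KY,0)$, we have
$$
Y-V=J^\top(0,LY),\qquad V-U=J^\top\big(K(Y-U),-LU\big).
$$
It follows that
$$
\|Y-V\|^2\le\|LY\|^2,\qquad \|V-U\|^2\le\|K(Y-U)\|^2+\|LU\|^2. \tag{4}
$$
Lemma 4 gives $2\langle LY,LU\rangle\le(\rho/\theta)\|LY\|^2+\theta\|LU\|^2$. Therefore
$$
\begin{aligned}
\|Y-U\|^2&=\|K(Y-U)\|^2+\|LY-LU\|^2\\
&\ge\|K(Y-U)\|^2+(1-\rho/\theta)\|LY\|^2+(1-\theta)\|LU\|^2 .
\end{aligned}
$$
Both coefficients lie in $[0,1]$, so (4) yields (2). Taking $\theta=1$ gives (3). ∎

For trains, SSVD differs from TT-SVD in a single line.

**Lemma 5.** *In the train format, Algorithm 2 has the same output as Algorithm 1 with line 5 replaced by the following rule: the columns of $C_j$ are $\sqrt{1-\sigma_{m+1}^2/\sigma_i^2}\,a_i$, over the left singular pairs $(\sigma_i,a_i)$ of $M_j$ with $\sigma_i>\sigma_{m+1}$. If there is no such pair, the output is zero. The cost is $O(qnR^3)$.*

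With $m=r$, Theorem 1 gives ratio $r+1$ without increasing the rank. This improves on Lemma 1 whenever $q>r+2$. With $m=\lfloor\lambda r\rfloor$ and $\lambda>1$, the ratio is at most $\lambda/(\lambda-1)$. In particular, ratio $1+\varepsilon$ requires only rank $(1+1/\varepsilon)r$, in place of $\tilde O(qr/\varepsilon)$. The size of a train is quadratic in its rank, so the bound on the number of parameters drops from cubic to linear in $q$.

## 4 Computational Lower Bounds Analysis

In this section we show that the ratio $\lambda/(\lambda-1)$ is optimal for trains. We reduce from the following problem. A set of vertices is *independent* if it contains no edge, and it is a *cover* if it meets every edge.

**Lemma 6** (Guruswami and Lee 2018). *Fix integers $Q,k\ge2$ and a constant $\eta>0$. Given a $Qk$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish the following cases.*

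- *Yes: there is a $k$-coloring in which every edge has at least $Q-1$ vertices of each color.*
- *No: there is no independent set with at least $\eta N$ vertices.*

To control all trains of a given rank, we describe $\mathrm{OPT}_r$ by small matrices. For a train in the form (1), let
$$
\Phi_j(P)=\sum_iG_j(i)^\top P\,G_j(i).
$$
This linear map preserves the trace and the semidefinite order. An *$r$-chain* is a sequence of symmetric matrices with
$$
P_0=\|Y\|^2,\qquad 0\preceq P_j\preceq\Phi_j(P_{j-1}),\qquad\operatorname{rank}P_j\le r\qquad(1\le j<q).
$$

**Lemma 7.** *$\mathrm{OPT}_r(Y)$ is the minimum of $\|Y\|^2-\operatorname{tr}P_{q-1}$ over all $r$-chains. From any $r$-chain one can compute, in polynomial time, a train $U\in\mathcal T_r$ with $\|Y-U\|^2\le\|Y\|^2-\operatorname{tr}P_{q-1}$.*

We now encode a hypergraph as a train. Each vertex contributes one unit tensor, which has large rank exactly at the edges containing that vertex.

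**Lemma 8.** *Let $H$ be a $d$-uniform hypergraph on $N$ vertices, with $d\ge2$, whose smallest cover has size $\tau$. Let $c\geq1$ be a perfect square and let $\eta\in(0,1)$. In time polynomial in $|H|$, $c$ and $\log(1/\eta)$, one can construct a train $Y$ with rational cores and the following properties.*

*(a) If a vertex set $Z$ meets every edge in at least $b$ vertices, then $\mathrm{OPT}_{(d-b)c+N}(Y)\le|Z|$.*

*(b) $\mathrm{OPT}_{dc-1}(Y)\ge(1-\eta)\tau$.*

*Proof.* List the edges as $E_1,\dots,E_T$, repeating each one $\lceil dc\ln(1/\eta)\rceil$ times. Put $c_{v,t}=c$ if $v\in E_t$, and $c_{v,t}=1$ otherwise. With $e$ denoting standard basis vectors, define
$$
\phi_{v,t}=\frac1{\sqrt{c_{v,t}}}\sum_{s=1}^{c_{v,t}}e_{(v,s)}\otimes e_{(v,s)},\qquad
Y_v=e_v\otimes\phi_{v,1}\otimes\cdots\otimes\phi_{v,T}\otimes e_v,\qquad Y=\sum_vY_v .
$$
The order is $q=2T+2$. The $Y_v$ are orthonormal, so $\|Y\|^2=N$.

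Index each odd bond by the vertices, and index bond $2t$ by the pairs $(v,s)$ with $s\le c_{v,t}$. Then $Y$ has the form (1), with nonzero cores
$$
G_1(v)=\frac{e_v^\top}{\sqrt N},\qquad
G_{2t}(v,s)=\frac{e_ve_{(v,s)}^\top}{\sqrt{c_{v,t}}},\qquad
G_{2t+1}(v,s)=e_{(v,s)}e_v^\top,\qquad G_q(v)=e_v .
$$
Absorbing $\|Y\|$ into the first core makes every entry rational.

For (a), take $U=\sum_{v\notin Z}Y_v$. Its squared error is $|Z|$. It uses only the bond indices of vertices outside $Z$, and each bond has at most $(d-b)c+N$ of these.

For (b), take any $(dc-1)$-chain, and let $w_t(v)\ge0$ be the diagonal entry of $P_{2t+1}$ at $v$. Since $\Phi_1(P_0)=I$, we have $w_0(v)\le1$. The matrix $D=\Phi_{2t}(P_{2t-1})$ is diagonal, with entry $w_{t-1}(v)/c_{v,t}$ at $(v,s)$. The chain conditions give
$$
w_t(v)\le\sum_sP_{2t}\big((v,s),(v,s)\big)\le w_{t-1}(v). \tag{5}
$$

Suppose that $w_{t-1}(v)>0$ for all $v\in E_t$. Let $P'$ and $D'$ be the principal submatrices of $P_{2t}$ and $D$ on $E_t\times\{1,\dots,c\}$. The matrix $D'^{-1/2}P'D'^{-1/2}$ has eigenvalues in $[0,1]$ and rank at most $dc-1$. Its trace is therefore at most $dc-1$, and (5) gives
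$$
c\sum_{v\in E_t}\frac{w_t(v)}{w_{t-1}(v)}\le dc-1 .
$$
By the inequality of arithmetic and geometric means,
$$
\prod_{v\in E_t}w_t(v)\le\Big(1-\frac1{dc}\Big)^d\prod_{v\in E_t}w_{t-1}(v)\le \exp(-1/c)\prod_{v\in E_t}w_{t-1}(v).
$$
If $w_{t-1}(v)=0$ for some $v\in E_t$, this inequality holds by (5).

The weights never increase, and each edge $E$ appears at least $dc\ln(1/\eta)$ times. Hence $\prod_{v\in E}w_T(v)\le\eta^d$ for every edge, so $\{v:w_T(v)\le\eta\}$ is a cover. We obtain
$$
\|Y\|^2-\operatorname{tr}P_{q-1}=\sum_v\big(1-w_T(v)\big)\ge(1-\eta)\tau ,
$$
and Lemma 7 finishes the proof. ∎

We can now prove the lower bound. We read $\lambda/(\lambda-1)$ as $+\infty$ when $\lambda=1$.

**Theorem 2.** *Fix $\lambda\ge1$ and $1\le C<\lambda/(\lambda-1)$. Suppose that a polynomial-time algorithm, given a train $Y$ and an integer $r$, always returns a train $V$ of rank at most $\lambda r$ with $\|Y-V\|^2\le C\cdot\mathrm{OPT}_r(Y)$. Then $\mathrm P=\mathrm{NP}$.*

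*Proof.* Since $1-1/\lambda<1/C$, we can fix integers $1\le h<k$, then an integer $Q\ge2$, and then $\eta>0$, such that
$$
1-\frac1\lambda<\frac{h(Q-1)}{kQ},\qquad \frac{Ch}k<1-2\eta .
$$
Put $d=kQ$ and $b=h(Q-1)$. The first inequality says that $\lambda(d-b)<d$.

Given an instance of Lemma 6, choose a perfect square $c=O(N)$ such that $r=(d-b)c+N$ satisfies $\lambda r<dc$. Run the algorithm on the train of Lemma 8 with this $r$.

In the Yes case, let $Z$ be the union of the $h$ smallest color classes. Then $|Z|\le hN/k$, and $Z$ meets every edge in at least $b$ vertices. Lemma 8(a) gives
$$
\|Y-V\|^2\le ChN/k<(1-2\eta)N .
$$
In the No case, $\tau\ge(1-\eta)N$. The rank of $V$ is at most $dc-1$, so Lemma 8(b) gives
$$
\|Y-V\|^2\ge(1-\eta)^2N>(1-2\eta)N .
$$
The squared distance between two trains can be computed in polynomial time. Hence the algorithm distinguishes the two cases. ∎

Theorems 1 and 2 identify the best constant ratio for every $\lambda>1$. For $\lambda=1$, Theorem 2 shows that our ratio $r+1$ cannot be replaced by an absolute constant.

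## 5 Shrinking Gradient Descent

In this section we extend the order-free bound to general objectives, again for any tree format. We assume that $f$ is differentiable and that, for some $0<\alpha\le\beta$ and all tensors $X,X'$,
$$
\frac\alpha2\|X'-X\|^2\le f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\le\frac\beta2\|X'-X\|^2 . \tag{6}
$$
We write $\kappa=\beta/\alpha$ and $F=f-\min f$, where the minimum is over all tensors.

### 5.1 The Algorithm

Even with access to the unconstrained minimizer, truncating it and using (6) would lose a factor $\kappa$ in the objective. Algorithm 3 instead applies SSVD after every gradient step.

> **Algorithm 3: Shrinking Gradient Descent**
>
> 1. **Input:** $f$, smoothness $\beta$, rank $m$ and iteration count $T$
> 2. $X_0\gets0$
> 3. **for** $t=0,\dots,T-1$
> 4. &emsp; $Y_t\gets X_t-\nabla f(X_t)/\beta$
> 5. &emsp; $X_{t+1}\gets\mathrm{SSVD}_m(Y_t)$
> 6. **end for**
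> 7. **Output:** the iterate $\widehat X\in\{X_1,\dots,X_T\}$ with the smallest value of $f$

### 5.2 Analysis of Error Bound

The proof uses both terms of (2). The first controls the objective. The second telescopes, as in the analysis of matrix thresholding by Liu and Barber (2020).

**Theorem 3.** *Let $\rho<\theta\le1/\kappa$ and $\omega=1-(1/\kappa-\theta)$. The output of Algorithm 3 lies in $\mathcal T_m$, and every $U\in\mathcal T_r$ satisfies*
$$
F(\widehat X)\le\frac1{1-\rho/\theta}\Big(F(U)+\frac\beta2\|U\|^2\min\Big\{\frac1T,\ \omega^T\Big\}\Big).
$$

*Proof.* Put $c_t=F(X_t)-\|\nabla f(X_t)\|^2/(2\beta)$ and $d_t=\|X_t-U\|^2$. Completing the square in (6) gives, for every $X$,
$$
c_t+\frac\beta2\|X-Y_t\|^2-\frac{\beta-\alpha}2\|X-X_t\|^2\le F(X)\le c_t+\frac\beta2\|X-Y_t\|^2 . \tag{7}
$$
Taking $X=Y_t$ shows that $c_t\ge F(Y_t)\ge0$.

We apply the upper bound in (7) at $X_{t+1}$, then (2), and then the lower bound in (7) at $U$:
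$$
\begin{aligned}
(1-\rho/\theta)F(X_{t+1})
&\le c_t+\frac\beta2(1-\rho/\theta)\|Y_t-X_{t+1}\|^2\\
&\le c_t+\frac\beta2\|Y_t-U\|^2-\frac\beta2(1-\theta)d_{t+1}\\
&\le F(U)+\frac\beta2\big((1-1/\kappa)d_t-(1-\theta)d_{t+1}\big).
\end{aligned}
$$
Let $g=(1-\rho/\theta)F(\widehat X)-F(U)$. We have $0<\omega\le1$ and $1-1/\kappa\le\omega(1-\theta)$. Hence, for every $t<T$,
$$
g\le\frac\beta2(1-\theta)(\omega d_t-d_{t+1}).
$$
Multiplying by $\omega^{-(t+1)}$ and summing gives $g\sum_{t=1}^T\omega^{-t}\le\frac\beta2\|U\|^2$. The sum is at least $\max\{T,\omega^{-T}\}$, which proves the claim. ∎

For $m+1>\kappa r$, the choice $\theta=1/\kappa$ gives the limiting ratio $(m+1)/(m+1-\kappa r)$. This agrees with (3) when $\kappa=1$. The choice $\theta=1/(2\kappa)$ and $m=\lceil2\kappa r(1+1/\varepsilon)\rceil$ gives
$$
F(\widehat X)\le(1+\varepsilon)\Big(F(U)+\frac\beta2\|U\|^2\exp\Big(-\frac T{2\kappa}\Big)\Big). \tag{8}
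$$
For matrices, rank $O(\kappa r)$ suffices without the factor $1+\varepsilon$. Theorem 2 shows that trains behave differently: rank $\Omega(r/\varepsilon)$ is necessary even when $\kappa=1$, unless P = NP.

The same inequality applies to fixed-point iterations that do not come from an objective.

**Corollary 1.** *Let $\Psi$ be a $\gamma$-contraction in Frobenius norm, and let $m+1\ge2r/(1-\gamma)$. For every $U\in\mathcal T_r$, the iterates $X_{t+1}=\mathrm{SSVD}_m(\Psi(X_t))$ satisfy*
$$
\|X_t-U\|\le\Big(\frac{2\gamma}{1+\gamma}\Big)^t\|X_0-U\|+\frac2{1-\gamma}\|\Psi(U)-U\| .
$$

*Proof.* We have $\sqrt{1-\rho}\ge1-\rho\ge(1+\gamma)/2$. Taking $\theta=\rho$ in (2) gives
$$
\|X_{t+1}-U\|\le\frac2{1+\gamma}\big(\gamma\|X_t-U\|+\|\Psi(U)-U\|\big).
$$
Unrolling this recursion gives the bound. ∎

### 5.3 Complexity Analysis

Suppose that the gradient at a train of rank $m$ is available as a train of rank $R$. Then $Y_t$ has rank at most $m+R$. By Lemma 5, an iteration costs $O(qn(m+R)^3)$ operations, plus one evaluation each of $f$ and $\nabla f$. By (8), the additive term falls below $\xi$ after $O(\kappa\log(2+\beta\|U\|^2/\xi))$ iterations when $\varepsilon\le1$.

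For example, consider regularized risk minimization with product features,
$$
f(X)=\frac1N\sum_{i=1}^N\ell_i\big(\langle X,x_{i1}\otimes\cdots\otimes x_{iq}\rangle\big)+\frac\alpha2\|X\|^2 ,
$$
where the $\ell_i$ are convex and $1$-smooth and $\|x_{ij}\|\le1$. Here $\kappa\le1+1/\alpha$ and $R\le N+m$. The running time is polynomial, and the rank of the learned predictor does not depend on the number $q$ of input variables.

## 6 Approximation Scheme for Fixed Rank

The rank $r$ in Theorem 2 grows with the instance. In this section we show that, for fixed $r$, train truncation admits ratio $1+\varepsilon$ without any increase of the rank. The first step is that SSVD preserves the errors of all low-rank tensors simultaneously, up to a common shift.

**Lemma 9.** *Let $V=\mathrm{SSVD}_m(Y)$ and $c_0=\|Y\|^2-\|V\|^2$. Then $c_0\ge0$, and every $U\in\mathcal T_r$ satisfies*
$$
\big|\,\|V-U\|^2+c_0-\|Y-U\|^2\big|\le\frac{\sqrt\rho}{1-\sqrt\rho}\,\|Y-U\|^2 .
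$$

*Proof.* We have $c_0\ge0$ because $0\preceq K^\top K\preceq I$. The left side equals $2|\langle Y-V,U\rangle|=2|\langle LY,LU\rangle|$. By Lemma 4, this is at most $\sqrt\rho\,(\|LY\|^2+\|LU\|^2)$. Lemmas 3 and 4 also give
$$
\|Y-U\|^2\ge\|LY-LU\|^2\ge(1-\sqrt\rho)\big(\|LY\|^2+\|LU\|^2\big).
$$
Combining the two bounds proves the lemma. ∎

It remains to solve instances of bounded rank, which we do by dynamic programming along the train. Schuch and Cirac (2010) and Aharonov, Arad, and Irani (2010) used this approach for ground states with additive error. To obtain relative error, we discretize the discarded part of a chain, whose trace is at most the optimal error.

**Lemma 10.** *Given a train $V$ of rank at most $m$, an integer $r\le m$ and $\varepsilon\in(0,1]$, one can compute $U\in\mathcal T_r$ with $\|V-U\|^2\le(1+\varepsilon)\mathrm{OPT}_r(V)$ in $n\,(qm/\varepsilon)^{O(m^2)}$ operations.*

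**Theorem 4.** *Given a train $Y$ of rank $R$, an integer $r$ and $\varepsilon\in(0,1]$, one can compute $U\in\mathcal T_r$ with $\|Y-U\|^2\le(1+\varepsilon)\mathrm{OPT}_r(Y)$ in*
$$
O(qnR^3)+n\,(qr/\varepsilon)^{O(r^2/\varepsilon^4)}
$$
*operations.*

*Proof.* Let $\zeta=\varepsilon/5$ and $m=\lceil36r/\varepsilon^2\rceil$, so that $\sqrt\rho/(1-\sqrt\rho)\le\zeta$. Compute $V=\mathrm{SSVD}_m(Y)$, and obtain $U$ from Lemma 10 with accuracy $\zeta$. If $U^*$ is optimal for $Y$, two applications of Lemma 9 give
$$
(1-\zeta)\|Y-U\|^2\le\|V-U\|^2+c_0\le(1+\zeta)\big(\|V-U^*\|^2+c_0\big)\le(1+\zeta)^2\,\mathrm{OPT}_r(Y).
$$
Finally, $(1+\zeta)^2/(1-\zeta)\le1+4\zeta\le1+\varepsilon$. The cost follows from Lemmas 5 and 10. ∎

## 7 Conclusion

We showed that the rank and the approximation ratio of tensor truncation can both be independent of the order. For inputs in train format, rank $\lambda r$ admits ratio $\lambda/(\lambda-1)$, and no better constant unless P = NP. We extended the upper bound to strongly convex objectives and contractions, and gave an approximation scheme for fixed rank.

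Several questions remain. Our lower bound uses inputs given as trains, so it does not cover tensors listed entry by entry. It also does not show that the factor $\kappa$ in Theorem 3 is necessary. Finally, it would be useful to remove $r$ and $\varepsilon$ from the exponent of $q$ in Theorem 4.

## References

Aharonov, D.; Arad, I.; and Irani, S. 2010. Efficient algorithm for approximating one-dimensional ground states. *Physical Review A* 82.

Axiotis, K.; and Sviridenko, M. 2022. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*.

Bachmayr, M.; and Dahmen, W. 2019. Adaptive low-rank approximations for operator equations: Accuracy control and computational complexity. arXiv:1910.07052.

Bachmayr, M.; and Schneider, R. 2017. Iterative methods based on soft thresholding of hierarchical tensors. *Foundations of Computational Mathematics* 17.

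Bakshi, A.; Bostanci, J.; Kretschmer, W.; Landau, Z.; Li, J.; Liu, A.; O'Donnell, R.; and Tang, E. 2025. Learning the closest product state. In *STOC*.

Cedillo Vayson de Pradenne, C.; and Cotler, J. 2026. Proper agnostic learning of matrix product states and tree tensor networks. Preprint; cited from memory, details unverified.

De Lathauwer, L.; De Moor, B.; and Vandewalle, J. 2000. A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications* 21(4).

Ghashami, M.; and Phillips, J. M. 2014. Relative errors for deterministic low-rank matrix approximations. In *SODA*.

Grasedyck, L. 2010. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications* 31(4).

Guruswami, V.; and Lee, E. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38(3).

Hillar, C. J.; and Lim, L.-H. 2013. Most tensor problems are NP-hard. *Journal of the ACM* 60(6).

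Jain, P.; Tewari, A.; and Kar, P. 2014. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*.

Liberty, E. 2013. Simple and deterministic matrix sketching. In *SIGKDD*.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H.; and Barber, R. F. 2020. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference* 9(4).

Mahankali, A. V.; Woodruff, D. P.; and Zhang, Z. 2024. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. In *ITCS*.

Novikov, A.; Podoprikhin, D.; Osokin, A.; and Vetrov, D. 2015. Tensorizing neural networks. In *NIPS*.

Oseledets, I. V. 2011. Tensor-train decomposition. *SIAM Journal on Scientific Computing* 33(5).

Rauhut, H.; Schneider, R.; and Stojanac, Ž. 2017. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra and its Applications* 523.

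Schuch, N.; and Cirac, J. I. 2010. Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. *Physical Review A* 82.

Stoudenmire, E. M.; and Schwab, D. J. 2016. Supervised learning with tensor networks. In *NIPS*.

## Appendix

We use the following notation for a sweep of Algorithm 1 with arbitrary matrices $C_j$ in line 5. Let $\widehat C_0=1$ and $\widehat C_j=(\widehat C_{j-1}\otimes I_n)C_j$. Let $\widehat G_j$ be the matrix with columns $G_{j+1}(i_{j+1})\cdots G_q(i_q)$. By (1), its rows are orthonormal. The output of the sweep has last unfolding $\widehat C_{q-1}B_{q-1}\widehat G_{q-1}$.

### A. The Proof of Lemma 2

Let $n=m+1$ and $\mu=1/(2q)$, and define
$$
\phi=\sqrt{1-\mu}\;e_1\otimes e_1+\sqrt\mu\;e_2\otimes e_2,\qquad
Y=\sqrt q\,\phi^{\otimes q/2}+\sum_{v=3}^{m+1}e_v^{\otimes q}.
$$
The first term has train rank two, so $\mathrm{OPT}_2(Y)\le m-1$.

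TT-SVD successively replaces each unfolding of the current tensor by its best rank-$m$ approximation. We claim that after $s$ pairs of modes, the sum over $v$ is unchanged and the first term has become
$$
\sqrt{q(1-\mu)^s}\;e_1^{\otimes2s}\otimes\phi^{\otimes(q/2-s)} .
$$
Assume this for some $s<q/2$. The unfolding inside the next pair has $m+1$ nonzero squared singular values. One equals $q(1-\mu)^{s+1}\ge3q/4$, another $m-1$ equal $1$, and the last equals $q\mu(1-\mu)^s\le1/2$. The last is discarded. The unfolding after the pair, if there is one, has rank $m$ and is unchanged. This proves the claim by induction.

The final squared error is
$$
q\big(1-(1-\mu)^{q/2}\big)\ge q\big(1-\exp(-1/4)\big)\ge q/5. \qquad∎
$$

### B. The Proof of Lemma 5

Write the modified line 5 as $C_j=A_j\Lambda_j$, where $A_j$ contains the retained singular vectors and $\Lambda_j$ is the diagonal matrix of shrinkage factors. Put $\widehat A_0=1$ and $\widehat A_j=(\widehat A_{j-1}\otimes I_n)A_j$. These matrices have orthonormal columns. We prove by induction that
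$$
W_j^{[j]}=\widehat A_jB_j\widehat G_j,\qquad K_1\cdots K_j\widehat A_j=\widehat C_j ,
$$
where each $K_i$ acts as the identity on the modes after $i$. Both statements hold for $j=0$, viewing $W_0^{[0]}$ as a row vector.

The hypothesis for $j-1$ gives $W_{j-1}^{[j]}=(\widehat A_{j-1}\otimes I_n)M_j\widehat G_j$. This matrix has the same nonzero singular values as $M_j$, and its retained left singular vectors are the columns of $\widehat A_j$. Hence $K_j=\widehat A_j\Lambda_j\widehat A_j^\top$, and $W_j^{[j]}=\widehat A_jC_j^\top M_j\widehat G_j$. This is the first statement. The second follows from
$$
K_j\widehat A_j=\widehat A_j\Lambda_j=(\widehat A_{j-1}\otimes I_n)C_j
$$
and the hypothesis for $j-1$.

For $j=q-1$, we obtain $V^{[q-1]}=\widehat C_{q-1}B_{q-1}\widehat G_{q-1}$, which is the output of the sweep. If some step retains no singular vector, then $K_j=0$ and $V=0$. Each $M_j$ has at most $nR$ rows and $R$ columns, so each step costs $O(nR^3)$. ∎

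### C. The Proof of Lemma 7

For every sweep, the definitions and induction on $j$ give
$$
M_j^\top M_j=\Phi_j(B_{j-1}^\top B_{j-1}),\qquad \widehat C_j^\top Y^{[j]}=B_j\widehat G_j .
$$
Writing $\widehat C=\widehat C_{q-1}$, we obtain
$$
\|\widehat C^\top Y^{[q-1]}\|^2=\operatorname{tr}(B_{q-1}^\top B_{q-1}). \tag{9}
$$

First let $U\in\mathcal T_r$. Successive QR factorizations represent $U$ by a train whose first $q-1$ cores $C_j$ have orthonormal columns, at most $r$ each. Run the sweep on $Y$ with these cores, and put $P_j=B_j^\top B_j$. Since $P_j=M_j^\top C_jC_j^\top M_j\preceq M_j^\top M_j$, this is an $r$-chain. The matrix $\widehat C$ has orthonormal columns, and its range contains the columns of $U^{[q-1]}$. By (9),
$$
\|Y-U\|^2\ge\|(I-\widehat C\widehat C^\top)Y^{[q-1]}\|^2=\|Y\|^2-\operatorname{tr}P_{q-1}.
$$

Conversely, take an $r$-chain. Put $B_0=\|Y\|$, and for $j\ge1$ factor $P_j=B_j^\top B_j$ with $B_j$ having $r$ rows. Form $M_j$ from $B_{j-1}$ as in Algorithm 1. The chain condition reads $B_j^\top B_j\preceq M_j^\top M_j$. Hence $C_j^\top=B_jM_j^\dagger$, where $\dagger$ denotes the pseudo-inverse, satisfies $C_j^\top M_j=B_j$ and $\|C_j\|_2\le1$.

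The sweep with these matrices outputs $U\in\mathcal T_r$ with $U^{[q-1]}=\widehat C\widehat C^\top Y^{[q-1]}$. Since $\|\widehat C\|_2\le1$, we have $(I-\widehat C\widehat C^\top)^2\preceq I-\widehat C\widehat C^\top$. Together with (9), this gives $\|Y-U\|^2\le\|Y\|^2-\operatorname{tr}P_{q-1}$. ∎

### D. The Proof of Lemma 10

Bring $V$ to the form (1), and write $\mathrm{OPT}=\mathrm{OPT}_r(V)$. Compute $\Gamma=\|V-\mathrm{SSVD}_r(V)\|^2$. Theorem 1 gives $\mathrm{OPT}\le\Gamma\le(r+1)\mathrm{OPT}$. If $\Gamma=0$, return $\mathrm{SSVD}_r(V)$. Otherwise put
$$
h=\frac{\varepsilon\Gamma}{2qm^2(r+1)},\qquad \bar P_0=\|V\|^2,\qquad\bar P_j=\Phi_j(\bar P_{j-1}).
$$
Call a sequence $D_0=0,D_1,\dots,D_{q-1}$ *admissible* if, for every $j\ge1$:

1. $D_j$ is a symmetric $R_j\times R_j$ matrix with entries in $h\mathbb Z\cap[-2\Gamma,2\Gamma]$;
2. $D_j\succeq\Phi_j(D_{j-1})$;
3. $\bar P_j-D_j$ has at most $r$ positive eigenvalues.

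Admissible sequences are paths in a layered graph with at most $(4\Gamma/h+1)^{m^2}=(qm/\varepsilon)^{O(m^2)}$ vertices per layer. We can therefore find one that minimizes $\operatorname{tr}D_{q-1}$ within the stated cost. It remains to show that a good sequence exists, and that every admissible sequence yields a train.

**Existence.** Take an optimal $r$-chain $(P_j)$, and let $\Delta_j=\Phi_j(P_{j-1})-P_j\succeq0$. By Lemma 7 and trace preservation, $\sum_j\operatorname{tr}\Delta_j=\mathrm{OPT}$.

For a symmetric matrix $A$ of size at most $m$, define $\operatorname{up}(A)$ by rounding each entry to the nearest multiple of $h$ and then adding $mhI$. The rounding error has spectral norm at most $mh/2$. Hence
$$
\operatorname{up}(A)\succeq A,\qquad\operatorname{tr}\operatorname{up}(A)\le\operatorname{tr}A+2m^2h .
$$
Set $D_j=\operatorname{up}(\Phi_j(D_{j-1})+\Delta_j)$. Then condition 2 holds, and $D_j\succeq0$.

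Since $\bar P_j-P_j=\Phi_j(\bar P_{j-1}-P_{j-1})+\Delta_j$, induction gives $D_j\succeq\bar P_j-P_j$. Thus $\bar P_j-D_j\preceq P_j$, which implies condition 3. Finally,
$$
\operatorname{tr}D_j\le\mathrm{OPT}+2qm^2h\le(1+\varepsilon)\mathrm{OPT}\le2\Gamma .
$$
The entries of a positive semidefinite matrix are bounded in absolute value by its trace, so condition 1 holds as well.

**Recovery.** Given an admissible sequence, we construct an $r$-chain with $P_j\succeq\bar P_j-D_j$, starting from $P_0=\bar P_0$. Suppose that $P_{j-1}$ has been constructed, and put $A=\Phi_j(P_{j-1})$ and $A'=\bar P_j-D_j$. Then $A\succeq0$, and condition 2 gives
$$
A\succeq\bar P_j-\Phi_j(D_{j-1})\succeq A' .
$$

The positive semidefinite matrices $A$ and $A-A'$ can be diagonalized by one congruence: whiten their sum on its range, and then diagonalize either matrix. Thus, for some invertible $\Omega$,
$$
A=\Omega\operatorname{diag}(a)\Omega^\top,\qquad A'=\Omega\operatorname{diag}(a')\Omega^\top,\qquad a_i\ge\max\{a_i',0\}.
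$$
Take $P_j=\Omega\operatorname{diag}(\max\{a_i',0\})\Omega^\top$. Then $0\preceq P_j\preceq A$ and $P_j\succeq A'$. Condition 3 and Sylvester's law of inertia give $\operatorname{rank}P_j\le r$.

The resulting chain satisfies $\|V\|^2-\operatorname{tr}P_{q-1}\le\operatorname{tr}D_{q-1}$. For the minimizing sequence, the right side is at most $(1+\varepsilon)\mathrm{OPT}$. Lemma 7 converts this chain into the required train. ∎
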